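# Optimal finite-dimensional filtering in linear systems with fractional Brownian noises

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the scalar homogeneous linear system driven by two independent fractional Brownian motions with the same Hurst parameter $H\ne\frac12$. We ask how close a linear recursive filter with $N$ state variables can come to the optimal limiting error. For filters with constant coefficients, the smallest excess variance is equivalent, as $N\to\infty$, to an explicit constant times $\sqrt N e^{-\pi\sqrt{2N}}$, and explicit filters attain this equivalent. Time-dependent coefficients gain at most a power of $N$, so no finite-dimensional linear filter is asymptotically optimal. For a stable signal and distinct Hurst parameters, outside three exceptional relations, we also find the equivalent for constant coefficients. The main tool is an exact asymptotic formula for the best weighted $L^2$ approximation, by stable rational functions, of a class of functions with branch points at zero and infinity.

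*MSC:* Primary 60G35, 93E11. Secondary 60G22, 41A20.

*Keywords:* fractional Brownian motion, finite-dimensional filter, filtering error, asymptotic variance, rational approximation

## 1 Introduction

Let the signal $X$ and the observation $Y$ solve

$$dX_t=\theta X_t\,dt+dV^{H_1}_t,\qquad dY_t=\mu X_t\,dt+dW^{H_2}_t,\qquad X_0=Y_0=0. \tag{1.1}$$

Here $\theta$ and $\mu\neq0$ are real, and $V^{H_1}$, $W^{H_2}$ are independent normalized fractional Brownian motions (fBm's) with $H_1,H_2\in(0,1)$. Let $\gamma(t)$ be the error variance of the optimal filter, and put $\delta=\sqrt{\theta^2+\mu^2}$. For $H_1=H_2=H\ge\frac12$, Kleptsyna and Le Breton (2002) proved that $\gamma(t)$ converges to

$$\gamma_H=\frac{\Gamma(2H+1)}{2\delta^{2H}}\Big[1+\frac{\delta+\theta}{\delta-\theta}\sin\pi H\Big]. \tag{1.2}$$

The limit $\gamma=\lim\gamma(t)$ for general Hurst parameters was studied by Afterman *et al.* (2022).

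When $H=\frac12$, this limit is reached by a one-dimensional recursion with constant coefficients. Kleptsyna, Le Breton and Viot (2004) looked for a similarly simple filter when $H>\frac12$, and found a convolution filter which reaches $\gamma_H$. Its recursion, however, contains the integral of $(t-s)^{1/2-H}$ against $dY_s$, and so uses the whole record of observations. We determine what can be achieved by storing only $N$ numbers.

A *linear filter of dimension $N$* is a system

$$d\xi_t=A(t)\xi_t\,dt+B(t)\,dY_t,\qquad \xi_0=0\in\mathbf R^N,\qquad \widehat X_t=C(t)\xi_t, \tag{1.3}$$

with real, deterministic, continuously differentiable coefficients. Its *excess* is $\limsup_{t\to\infty}\mathbf E(X_t-\widehat X_t)^2-\gamma$. Let $\mathcal E_N$ be the infimum of the excess over filters of dimension $N$ with constant coefficients. Our main result is that, for $H_1=H_2=H\in(0,1)\setminus\{\frac12\}$,

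$$\mathcal E_N\sim 8\,\Gamma(2H+1)\sin(\pi H)\cos^2(\pi H)\,\frac{\delta+\theta}{(\delta-\theta)\,\delta^{2H}}\;\sqrt{2N}\,e^{-\pi\sqrt{2N}},\qquad N\to\infty. \tag{1.4}$$

The rate depends neither on $H$ nor on the system. In the same setting, time-dependent coefficients improve (1.4) by at most a power of $N$. For $\theta<0$ and $H_1\ne H_2$, apart from three exceptional relations between $H_1$ and $H_2$, we obtain an equivalent of the same form with an explicit exponent.

The problem is one of rational approximation near branch points. Root-exponential rates go back to Newman (1964). Exact orders of magnitude are due to Vyacheslavov (1981) for $x^\alpha$ and to Andersson (1994) for Markov functions in Hardy spaces. Stahl (2003) found the exact constant for $x^\alpha$ in the uniform norm on $[0,1]$. We are not aware of an exact constant in the $L^2$ setting needed here, and Theorem 4.1 provides one. The representation of fBm by Ornstein–Uhlenbeck processes is due to Carmona and Coutin (1998). Root-exponential upper bounds for finite versions of it are given by Bayer and Breneis (2023).

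Section 2 expresses filtering errors through transfer functions. The filtering results are stated and proved in Section 3. They use the approximation theorem, which is proved independently in Section 4.

## 2 Preliminaries

The letters $c$ and $K$ denote positive constants which may change from line to line. They never depend on the dimension of a filter or on the degree of a rational function.

**Fractional Brownian motion.** Let $\mathbb H^2$ be the Hardy space of the right half-plane, with squared norm $\frac1{2\pi}\int|F(i\omega)|^2d\omega$. Put $\kappa_H=\Gamma(2H+1)\sin\pi H$. Let $\mathcal H_H$ be the Hilbert space of functions $F$ such that $z^{1/2-H}F\in\mathbb H^2$, with

$$\|F\|_H^2=\frac{\kappa_H}{2\pi}\int_{\mathbf R}|F(i\omega)|^2|\omega|^{1-2H}d\omega .$$

Let $f$ be piecewise $C^1$ and supported by $[0,t]$, with Laplace transform $\hat f$. By the spectral representation of an fBm $B^H$, the variance of $\int_0^tf(t-s)\,dB^H_s$ is $\|\hat f\|_H^2$.

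**Filtering errors.** Let $\psi$ be piecewise $C^1$ on $[0,t]$ and let $\eta$ solve

$$\dot\eta=\theta\eta-\mu\psi,\qquad \eta(0)=1. \tag{2.1}$$

Extend both functions by zero beyond $t$. As observed by Kleptsyna *et al.* (2004),

$$X_t-\int_0^t\psi(t-s)\,dY_s=\int_0^t\eta(t-s)\,dV^{H_1}_s-\int_0^t\psi(t-s)\,dW^{H_2}_s .$$

The variance of this error is $J(\hat\eta,\hat\psi)$, where

$$J(Z,\Phi)=\|Z\|_{H_1}^2+\|\Phi\|_{H_2}^2 .$$

**Asymptotic variance.** Call a pair $(Z,\Phi)\in\mathcal H_{H_1}\times\mathcal H_{H_2}$ *admissible* if

$$(z-\theta)Z(z)+\mu\Phi(z)=1,\qquad \operatorname{Re}z>0.$$

**Lemma 2.1** *Let $t_k\to\infty$, and let $\psi_k$ be kernels on $[0,t_k]$ with bounded error variances. Then a subsequence of $(\hat\eta_k,\hat\psi_k)$ converges weakly to an admissible pair $(Z,\Phi)$ with $J(Z,\Phi)\le\liminf J(\hat\eta_k,\hat\psi_k)$.*

*Proof.* Only admissibility needs an argument. By (2.1),

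$$(z-\theta)\hat\eta_k(z)+\mu\hat\psi_k(z)=1-\eta_k(t_k)e^{-zt_k}.$$

Point evaluations are continuous on $\mathcal H_H$, so the left side is bounded in $k$ for every $z>0$. Applying this at the point $\frac12\operatorname{Re}z$, we get $\eta_k(t_k)e^{-zt_k}\to0$ whenever $\operatorname{Re}z>0$. □

Let $\mathcal R_n$ be the set of real rational functions of degree at most $n$ which vanish at infinity and have all their poles in $\operatorname{Re}z<0$.

A filter with constant coefficients has kernel $\psi(s)=Ce^{As}B$. Its transfer function $\Phi=C(z-A)^{-1}B$ can be any real rational function of degree at most $N$ vanishing at infinity. If its error variance stays bounded, Lemma 2.1 shows that $Z=(1-\mu\Phi)/(z-\theta)$ and $\Phi$ form an admissible pair. This means that $\Phi\in\mathcal R_N$ and $Z\in\mathcal R_{N+1}$. Conversely, in that case $\psi$ and $\eta$ decay exponentially and the error variance converges to $J(Z,\Phi)$.

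The optimal filter at time $t$ is an $L^2$ limit of integrals of step kernels. Hence Lemma 2.1 gives $\liminf\gamma(t)\ge\inf J$, the infimum being taken over admissible pairs. In every case treated below we shall find rational pairs whose costs approach this infimum. Therefore $\gamma$ exists in these cases and equals $\inf J$.

**Equal Hurst parameters.** For $H_1=H_2=H$ put $\alpha=H-\frac12$, $g=(\delta+\theta)/\mu$ and

$$F_H(z)=\frac{(z/\delta)^\alpha-1}{z-\delta}=\int_0^\infty\frac{v(x)}{z+x}\,dx,\qquad v(x)=\frac{\sin\pi\alpha}{\pi}\,\frac{(x/\delta)^\alpha}{x+\delta}. \tag{2.2}$$

For $H>\frac12$, this is the Laplace transform of the function $V^*$ of Kleptsyna *et al.* (2004). The next lemma is a frequency-domain form of their solution, valid for all $H\in(0,1)$.

**Lemma 2.2** *The map $(Z,\Phi)\mapsto r=\Phi/g-Z$ is a bijection from the admissible pairs onto $\mathcal H_H$. Its inverse is given by $Z=(1-\mu gr)/(z+\delta)$ and $\Phi=g(Z+r)$. Moreover,*

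$$J(Z,\Phi)=\gamma_H+g^2\|r-F_H\|_H^2 . \tag{2.3}$$

*Proof.* The inverse is found by substitution. Put $U=gz^{-\alpha}r\in\mathbb H^2$ and $k=z^{-\alpha}/(\delta-z)$. Since $g\theta+\mu=g\delta$, on the imaginary axis we have

$$|z|^{-2\alpha}\big(|Z|^2+|\Phi|^2\big)=|U|^2-2g\operatorname{Re}(U\bar k)+(1+g^2)|k|^2 .$$

Now $k=z^{-\alpha}F_H+\delta^{-\alpha}/(\delta-z)$. The first term lies in $\mathbb H^2$. The second is orthogonal to $\mathbb H^2$ and has squared norm $\delta^{-2H}/2$. The squared norm of $k$ is $\delta^{-2H}/(2\sin\pi H)$. Completing the square and multiplying by $\kappa_H$ gives (2.3). □

## 3 Optimal filtering in finite dimension

We first describe the filters which attain (1.4). Put $n=N-1$, $L=\pi\sqrt{n/2}$ and

$$\varphi(u)=\frac2{\pi^2}\int_{-2L}^{2L}\Big(L-\frac{|s|}2\Big)\arctan e^{(u-s)/4}\,ds .$$

This function increases from $0$ to $\pi n$. For $k=1,\dots,n$, define $u_k$, $x_k$ and $w_k$ by

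$$\varphi(u_k)=\pi\big(k-\tfrac12\big),\qquad x_k=\delta e^{u_k},\qquad w_k=\frac{\sin(\pi\alpha)\,e^{(1+\alpha)u_k}}{(1+e^{u_k})\,\varphi'(u_k)} .$$

The filter is

$$\begin{cases}d\xi^k_t=-x_k\xi^k_t\,dt+dY_t,\qquad k=1,\dots,n,\\[2pt] d\xi^0_t=-\big[\delta\xi^0_t+(\delta+\theta)\sum_{k=1}^nw_k\xi^k_t\big]dt+dY_t,\\[2pt] \widehat X_t=g\big[\xi^0_t+\sum_{k=1}^nw_k\xi^k_t\big].\end{cases} \tag{3.1}$$

**Theorem 3.1** *Let $H_1=H_2=H\in(0,1)\setminus\{\frac12\}$, $\theta\in\mathbf R$ and $\mu\neq0$. Then $\gamma=\gamma_H$ and (1.4) holds. The excess of the filter (3.1) is equivalent to $\mathcal E_N$ as $N\to\infty$.*

*Proof.* Put $\rho_n=\inf_{r\in\mathcal R_n}\|r-F_H\|_H^2$. A filter of dimension $N$ with constant coefficients and bounded error gives $r\in\mathcal R_{N+1}$ in Lemma 2.2. Conversely, every $r\in\mathcal R_{N-1}$ gives an admissible pair with $\Phi\in\mathcal R_N$.

By Particular case 4.1,

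$$\rho_n\sim8\kappa_H\cos^2(\pi H)\,\delta^{-2H}\sqrt{2n}\,e^{-\pi\sqrt{2n}},$$

and this equivalent is attained by $r=\sum_kw_k/(z+x_k)$. In particular $\rho_n\to0$, so $\gamma=\gamma_H$. By (2.3),

$$g^2\rho_{N+1}\le\mathcal E_N\le g^2\rho_{N-1}.$$

Since $\rho_{n+1}\sim\rho_n$ and $g^2=(\delta+\theta)/(\delta-\theta)$, we obtain (1.4). Finally, (3.1) realizes the transfer function which Lemma 2.2 associates with this $r$. □

**Remark 3.1** (*a*) The smallest dimension giving an excess below $\varepsilon$ is equivalent to $(\log\varepsilon)^2/(2\pi^2)$ as $\varepsilon\to0$.

(*b*) The rates $x_k$ do not depend on $H$. The same processes $\xi^1,\dots,\xi^n$ serve for every Hurst parameter, and only the weights change. For $H=\frac12$ the weights vanish and (3.1) is the steady-state Kalman–Bucy filter.

The exact Kalman–Bucy filter has time-dependent coefficients, so one may hope that such coefficients help here. They can help only a little.

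**Theorem 3.2** *Under the assumptions of Theorem 3.1, there is $c>0$ such that, for every $N\ge1$, every linear filter (1.3) of dimension $N$ has excess at least $cN^{-8}e^{-\pi\sqrt{2N}}$. In particular, no such filter is asymptotically optimal.*

*Proof.* By adding unused states we may suppose that $N$ is large. We may also suppose that the excess $\mathcal E$ is finite. We shall find a past input which the filter forgets completely, and show that the optimal filter does not forget it.

*Test functions.* Let $2L^2=\pi^2(N+1)$. The density $\pi^{-2}(L-|u|/2)_+$ has mass $N+1$. Choose $-2L=u_0<\dots<u_{N+1}=2L$ with mass one between consecutive points, and put $x_k=e^{u_k}$. For $\mathbf a\in\mathbf R^{N+2}$ with $\max_k|a_k|=1$, set

$$Q(z)=\sum_ka_k\frac{4x_kz}{(z+x_k)^2}\prod_{l\ne k}\frac{z-x_l}{z+x_l}.$$

In the sector $|\arg z|\le\frac\pi2+\frac1N$, each factor of the products has modulus at most $1+K/N$. Hence

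$$|Q(e^{u+iy})|\le K\sum_ke^{-|u-u_k|},\qquad |y|\le\tfrac\pi2+\tfrac1N . \tag{3.2}$$

We claim that

$$\int_{\mathbf R}Q(e^u)^2e^{-|u|/2}du\ge cN^{-1}e^{-L}. \tag{3.3}$$

Choose $k$ with $|a_k|=1$. The function $\ell(s)=-\log|\tanh(s/2)|$ decreases with $|s|$, has exponential tails, and has integral $\pi^2/2$. Bound each $\ell(u_l-u_k)$ by its mean over the cell adjacent to $u_l$ on the side of $u_k$. This gives

$$-\log|Q(x_k)|=\sum_{l\ne k}\ell(u_l-u_k)\le\frac1{\pi^2}\int\ell(u-u_k)\Big(L-\frac{|u|}2\Big)_+du\le\frac12\Big(L-\frac{|u_k|}2\Big)+K .$$

Thus $Q(x_k)^2\ge ce^{-L+|u_k|/2}$.

By (3.2), $|Q(e^\zeta)|\le KN$ on the disc $|\zeta-u_k|\le1$. So on the interval $|u-u_k|\le\frac13$, the function $Q(e^u)$ differs from its Taylor polynomial $P$ of degree $d=\lceil2L\rceil$ by at most $KNe^{-2L}$. Expansion in Legendre polynomials gives $P(u_k)^2\le Kd^2\int P^2$ on this interval. As $d^2\le KN$, (3.3) follows for large $N$.

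*A forgotten input.* The function $z^{-H}Q(z)$ belongs to $\mathbb H^2$, so it is the Laplace transform of a real $\chi\in L^2(0,\infty)$. For $t>0$, define on $\mathcal H_H$

$$\mathcal L_t(r)=\frac1{2\pi}\int_{\mathbf R} r(i\omega)e^{i\omega t}\,\overline{\hat\chi(i\omega)}\,d\omega .$$

By the Cauchy–Schwarz inequality and (3.2), $|\mathcal L_t(r)|\le KN\|r\|_H$. If moreover $r=\hat f$ with $f\in L^2(0,\infty)$, then $\mathcal L_t(r)=\int_0^\infty f(t+s)\chi(s)\,ds$.

Fix $T>0$. Let $\psi,\eta$ be the kernels of the filter at time $T+t$, and put $f_{T,t}=\psi/g-\eta$. If $\Psi$ is the transition matrix of $A$, then for $0<s<T$

$$\psi(t+s)=C(T+t)\Psi(T+t,T)\cdot\Psi(T,T-s)B(T-s).$$

Together with (2.1), this shows that the functions $s\mapsto f_{T,t}(t+s)$, $t>0$, lie in a space of dimension at most $N+1$ which depends only on $T$. We can therefore choose $\mathbf a=\mathbf a(T)$ so that $\mathcal L_t(\hat f_{T,t})=0$ for all $t>0$.

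Let $T\to\infty$ along a sequence on which $\mathbf a(T)$ converges, and use the limit vector from now on. For each $t$, Lemmas 2.1 and 2.2 provide a weak cluster point $r_t$ of $\hat f_{T,t}$ along this sequence, with $g^2\|r_t-F_H\|_H^2\le\mathcal E$. It satisfies $\mathcal L_t(r_t)=0$. By (2.2) and Fubini's theorem,

$$\Big|\int_0^\infty e^{-xt}x^{-H}Q(x)v(x)\,dx\Big|=|\mathcal L_t(F_H)|\le KN\sqrt{\mathcal E},\qquad t>0. \tag{3.4}$$

*Conclusion.* Write $Q=\hat q$. Laplace inversion along the rays $\arg z=\pm(\frac\pi2+\frac1N)$, together with (3.2), gives $\int_0^\infty|q|\le KN^2$. Integrating the function inside (3.4) against $q(t)$, we get

$$\Big|\int_0^\infty Q(x)^2x^{-H}v(x)\,dx\Big|\le KN^3\sqrt{\mathcal E}.$$

The function $v$ has constant sign, and $x^{1-H}|v(x)|\ge ce^{-|u|/2}$ for $x=e^u$. So (3.3) yields $e^{-L}\le KN^4\sqrt{\mathcal E}$, which proves the theorem. □

We now turn to distinct Hurst parameters. Put $H_+=\max(H_1,H_2)$ and $H_-=\min(H_1,H_2)$.

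**Theorem 3.3** *Let $\theta<0$, $\mu\ne0$ and $H_1\ne H_2$. Assume that*

$$H_1\neq\tfrac12,\qquad H_2-2H_1\ne\tfrac12,\qquad 2H_--H_+\neq\tfrac12 .$$

*Define*

$$\begin{aligned}&a=\min\big(\tfrac12,\,1+H_+-2H_-\big),&&b=\min\big(\tfrac12,\,1+2H_1-H_2\big)&&\text{if }H_2\ne\tfrac12,\\ &a=\max\big(\tfrac12,\,\tfrac32-2H_1\big),&&b=\tfrac12+2H_1&&\text{if }H_2=\tfrac12 .\end{aligned}$$

*Then there is a constant $C_*\in(0,\infty)$, depending on $\theta,\mu,H_1,H_2$, such that*

$$\mathcal E_N\sim C_*\sqrt N\exp\Big(-2\pi\sqrt{\frac{2abN}{a+b}}\Big),\qquad N\to\infty .$$

*Proof.* Put $\alpha=H_2-\frac12$, $\Delta=H_1-H_2$, $\nu=2+2\Delta$ and

$$\Lambda(\omega)=1+\frac{\mu^2\kappa_{H_1}}{\kappa_{H_2}}\,\frac{\omega^{-2\Delta}}{\omega^2+\theta^2},\qquad S(\omega)=\kappa_{H_2}\omega^{-2\alpha}\Lambda(\omega),\qquad\omega>0.$$

Note that $\alpha+\min(1,\nu)>\frac12$, and that $\nu>1-\alpha$ when $\alpha<0$. We compute the optimal transfer function and then apply Theorem 4.1 with the weight $S$.

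Write $\mathcal Sf(z)=\int_0^\infty f(x)(z+x)^{-1}dx$ when the integral converges absolutely. The following standard facts hold uniformly in closed subsectors of $|\arg z|<\pi$.

* (S1) If $f\in L^1$, then $z\mathcal Sf(z)\to\int f$ at infinity. If $f/x\in L^1$, then $\mathcal Sf(z)\to\int f/x$ at zero.
* (S2) For $0<s<1$ we have $\mathcal S[x^{-s}]=\pi z^{-s}/\sin\pi s$. If $f\sim x^{-s}$ at zero or at infinity, then $\mathcal Sf\sim\mathcal S[x^{-s}]$ at the same end. The same holds with $O$ in place of $\sim$.

*The spectral factor.* Define

$$G=e^{-P},\qquad P(z)=\frac1\pi\int_0^\infty\frac{z\log\Lambda(\omega)}{z^2+\omega^2}\,d\omega=\frac z{2\pi}\,\mathcal S\big[x^{-1/2}\log\Lambda(\sqrt x)\big](z^2).$$

The function $G$ is outer, $|G(i\omega)|^2=1/\Lambda(\omega)$, and $0<G<1$ on $(0,\infty)$. Rotating the ray of integration slightly, we extend $P$ to a sector wider than the right half-plane. The identity

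$$G(z)\,G(ze^{\mp i\pi})\,\Lambda(ze^{\mp i\pi/2})=1 \tag{3.5}$$

holds on $\arg z=\pm\frac\pi2$. It continues $G$ meromorphically to a sector $|\arg z|\le\pi+h$ with $h>\frac\pi2$. There are finitely many poles, because $\Lambda$ tends to $1$ or to $\infty$ at both ends of the sector.

From (S2) we obtain the following behaviour.

* At infinity, $1-G=O(|z|^{-s})$ for all $s<\min(1,\nu)$, and $1-G\sim cz^{-\nu}$ if $\nu<1$.
* At infinity, if $\nu>1$, then $1-G=p/z+O(|z|^{-s})$ for all $s<\min(2,\nu)$, where $p=\pi^{-1}\int_0^\infty\log\Lambda$. Indeed, $p/z-P(z)=(2\pi z)^{-1}\mathcal S[x^{1/2}\log\Lambda(\sqrt x)](z^2)$. This also shows that $1-G(x)<p/x$ for $x>0$.
* At zero, if $\Delta<0$, then $1-G=O(|z|^s)$ for all $s<\min(1,2|\Delta|)$, and $1-G\sim cz^{2|\Delta|}$ if $2|\Delta|<1$.

At zero, if $\Delta>0$, then $\log\Lambda(\omega)+2\Delta\log\omega$ has a finite limit, so $G\sim cz^\Delta$.

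These relations are first obtained in the initial sector. Formula (3.5) gives relations of the same form in the rest of $|\arg z|\le\pi+h$. Their coefficients agree, since both sets hold on $\arg z=\pm\frac\pi2$.

*The optimal pair.* Set

$$R=\frac{\sin\pi\alpha}\pi\,\mathcal S\big[x^{-\alpha}(1-G(x))\big],\qquad M=1-z^\alpha R,\qquad \Phi=\frac{1-GM}\mu,\qquad Z=\frac{GM}{z-\theta}.$$

The function $k(z)=z^{-\alpha}(1-G(-z))$ is square integrable on the imaginary axis. Folding the contour of its Cauchy integral onto the negative axis shows that $R$ is its orthogonal projection on $\mathbb H^2$. Also $z^{-\alpha}(1-G)\in\mathbb H^2$, while $G$ and $z^{-\Delta}G/(z-\theta)$ are bounded in the right half-plane. It follows that $(Z,\Phi)$ is admissible.

Let $(Z',\Phi')$ be another admissible pair and let $T=\Phi'-\Phi$. Expanding the squares gives

$$J(Z',\Phi')=J(Z,\Phi)+\frac1{2\pi}\int_{\mathbf R}|T(i\omega)|^2S(|\omega|)\,d\omega+\frac{2\kappa_{H_2}}\mu\operatorname{Re}\big\langle z^{-\alpha}T/G,\;R-k\big\rangle ,$$

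with the scalar product of $L^2(d\omega/2\pi)$. The function $z^{-\alpha}T/G$ has square integrable boundary values and $G$ is outer, so it belongs to $\mathbb H^2$. The last term therefore vanishes. Thus $(Z,\Phi)$ minimizes $J$, and it remains to estimate $\rho_N(\Phi,S)$ as defined in Section 4.

Rotating the ray of integration continues $R$ holomorphically to $|\arg z|\le\pi+h$, after decreasing $h>\frac\pi2$ if necessary. The facts (S1) and (S2) apply on the rotated rays. For the weight, $\sqrt{\omega S(\omega)}$ is equivalent to a positive multiple of $\omega^{1-H_+}$ at zero and of $\omega^{1-H_2}$ at infinity. Suppose first that $\alpha\ne0$.

*Behaviour at infinity.* Let $\nu>1-\alpha$. Put $p'=p$ if $\alpha<0$ and $p'=0$ if $\alpha>0$. Then $f=x^{-\alpha}(1-G-p'/x)$ is integrable and has the sign of $\alpha$. By (S1) and (S2),

$$M=1+p'/z-cz^{\alpha-1}(1+o(1)).$$

Since $G=1-p'/z+o(|z|^{\alpha-1})$, we get $\mu\Phi\sim cz^{\alpha-1}$.

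If $\nu<1-\alpha$, then $\alpha>0$, and (S2) gives

$$\mu\Phi\sim c\Big[1+\frac{\sin\pi\alpha}{\sin\pi(\alpha+\nu)}\Big]z^{-\nu}.$$

The case $\nu=1-\alpha$ is excluded by assumption. Thus $\mu\Phi\sim cz^{-s_\infty}$, where $s_\infty=\min(1-\alpha,\nu)$ is not an integer.

*Behaviour at zero.* Let $\Delta<0$ and write $\mu\Phi=1-G+z^\alpha GR$. If $\alpha<2|\Delta|$, then by (S1) $R$ has a nonzero limit, so $\mu\Phi\sim\pm cz^\alpha$. If $\alpha>2|\Delta|$, then by (S2) both terms are equivalent to positive multiples of $z^{2|\Delta|}$. The leading exponent is therefore $s_0=\min(\alpha,2|\Delta|)$.

Let $\Delta>0$. If $\alpha<0$, then (S1) gives $M\sim cz^\alpha$. If $\alpha>0$, then $M=\pi^{-1}\sin(\pi\alpha)z^\alpha\mathcal S[x^{-\alpha}G]$, so (S1) or (S2) gives $M\sim cz^{\min(\alpha,\Delta)}$. Hence $1-\mu\Phi\sim cz^{s_0}$, with $s_0=\min(H_1-\frac12,2\Delta)$.

The assumptions exclude equality in these minima and ensure that $s_0$ is not an integer. By (4.2), Theorem 4.1 applies with $a=s_0+1-H_+$ and $b=s_\infty-1+H_2$. These are the stated values.

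*The case $\alpha=0$.* Here $M=1$, so $\Phi$ is bounded near zero and vanishes at infinity. Write $\Lambda_\pm=\Lambda(xe^{\pm i\pi/2})$. By (3.5), the jump $j$ of $\Phi$, defined in Section 4, satisfies

$$|\mu j|=\frac{|\Lambda_+-\Lambda_-|}{|G(x)\Lambda_+\Lambda_-|},\qquad|\Lambda_+-\Lambda_-|=\frac{c\,|x|^{-2\Delta}}{|\theta^2-x^2|},\qquad x=e^\zeta .$$

So $|j|\sim c|x|^{-\nu}$ at infinity. At zero, $|j|\sim c|x|^{2|\Delta|}$ if $\Delta<0$, and $|j|\sim c|x|^\Delta$ if $\Delta>0$. Theorem 4.1 again applies with the stated $a$ and $b$. □

## 4 About rational approximation problems

Let $S$ be positive and continuous on $(0,\infty)$, and put $m(u)=(e^uS(e^u))^{1/2}$. For a function $F$ with $F(\bar z)=\overline{F(z)}$, define

$$\|F\|_S^2=\frac1\pi\int_0^\infty|F(i\omega)|^2S(\omega)\,d\omega=\frac1\pi\int_{\mathbf R}m(u)^2|F(ie^u)|^2du,\qquad\rho_n(F,S)=\inf_{r\in\mathcal R_n}\|F-r\|_S^2 .$$

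We make the following assumptions.

**(A1)** The function $m(u)$ is equivalent to a positive multiple of $e^{\beta_0u}$ at $-\infty$ and of $e^{\beta_\infty u}$ at $+\infty$, where $\beta_0,\beta_\infty\in(0,1)$.

**(A2)** For some $h\in(\frac\pi2,\pi)$, $F$ is meromorphic on the sector $|\arg z|\le\pi+h$ of the Riemann surface of the logarithm. It is real on $\arg z=0$ and has finitely many poles, none with $|\arg z|\le\frac\pi2$. Uniformly in the sector, $zF(z)\to0$ at zero and $F(z)\to0$ at infinity.

For $|\operatorname{Im}\zeta|\le h$, put $f_\pm(\zeta)=F(e^{\zeta\mp i\pi})$ and define the *jump* $j=(f_+-f_-)/i$. We always write $u=\operatorname{Re}\zeta$.

**(A3)** There are $a,b,d_0,d_\infty>0$ such that, uniformly in this strip,

$$m(u)|j(\zeta)|\sim d_0e^{au}\quad(u\to-\infty),\qquad m(u)|j(\zeta)|\sim d_\infty e^{-bu}\quad(u\to+\infty). \tag{4.1}$$

If $F=\text{const}+c'z^s(1+o(1))$ at one end of the sector, with $c'\neq0$ and $s\in\mathbf R\setminus\mathbf Z$, then at that end

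$$|j(\zeta)|\sim2|c'\sin\pi s|\,e^{su}. \tag{4.2}$$

**Theorem 4.1** *Assume (A1)–(A3). Put $\sigma=1/a+1/b$ and $D=d_0^{\,b/(a+b)}d_\infty^{\,a/(a+b)}$. Then*

$$\rho_n(F,S)\sim D^2\sqrt{2\sigma n}\;\exp\big(-2\pi\sqrt{2n/\sigma}\big),\qquad n\to\infty. \tag{4.3}$$

*Proof.* Put

$$\lambda(u)=\min(\log d_0+au,\ \log d_\infty-bu),\qquad L=\pi\sqrt{2n/\sigma},\qquad\varepsilon=De^{-L},\qquad\tau=(\lambda-\log\varepsilon)_+ .$$

The graph of $\tau$ is a triangle of height $L$ over an interval $I$ of length $\sigma L$. Its area is $\int\tau=\pi^2n$. The assertion (4.3) reads $\rho_n\sim\varepsilon^2|I|/\pi$.

We use two elementary observations. First, (A1) implies

$$\frac{m(u)}{m(u')}\,\frac{e^{u'}}{e^u+e^{u'}}\le Ke^{-c|u-u'|}. \tag{4.4}$$

Second, convolution with an even probability density $P$ with exponential tails preserves affine functions. So if $f$ is continuous and piecewise linear, with bounded slopes and a bounded number of corners, then

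$$|P*f-f|(u)\le K\exp\big(-c\operatorname{dist}(u,\text{corners of }f)\big). \tag{4.5}$$

*Upper bound.* We place poles on the negative axis, with density close to $\tau/\pi^2$ on the logarithmic scale. Linearly tapered densities of this kind are discussed by Trefethen *et al.* (2021). Our construction adapts the classical residue analysis of the trapezoidal rule (see Stenger (1993)).

Let $k(\zeta)=1/(4\pi\cosh(\zeta/4))$, and define $\varphi$ on the strip by

$$\varphi'(\zeta)=\frac1\pi\int\tau(s)k(\zeta-s)\,ds,\qquad\varphi(-\infty)=0 .$$

Then $\varphi(+\infty)=\pi n$. For $|y|\le h$, the function $\operatorname{Re}k(\cdot+iy)$ is an even probability density. Both it and $|k(\cdot+iy)|$ are comparable to $k$. Hence

$$\operatorname{Im}\varphi(u+iy)=\frac y\pi\,(P_y*\tau)(u), \tag{4.6}$$

where $P_y$ is an even probability density comparable to $k$.

Let $\Pi(\zeta)=\prod_l(\zeta-\zeta_l)/(\zeta-\bar\zeta_l)$, the product being taken over the poles of $j$ with $0<\operatorname{Im}\zeta_l\le h$, counted with multiplicity. Put

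$$\Theta=\Pi e^{2i\varphi},\qquad q=\frac\Theta{1+\Theta}.$$

We have $|\Theta|<1$ above the real axis and $|\Theta|>1$ below it. On the axis, the argument of $\Theta$ increases from $0$ to $2\pi(n+\deg\Pi)$. So $q$ has exactly $n+\deg\Pi$ poles, all real and simple, and $q\to\frac12$ at both ends of the strip.

For large $n$ we have $|1+\Theta|\ge c$ on $\frac\pi2\le\operatorname{Im}\zeta\le h$. Indeed, $|\Theta|\le e^{-c\varphi'(u)}$ there, which settles all points where $\varphi'(u)$ is not small, including all $u\in I$. Outside $I$, $\Pi$ is close to $1$, and $\varphi(\zeta)$ is within $K\varphi'(u)$ of $0$ or of $\pi n$. So $\Theta$ is close to $1$ at the remaining points.

Write $z=-e^\zeta$ with $|\operatorname{Im}\zeta|\le\pi$, and define

$$T(z)=\begin{cases}f_+-ijq=f_-+ij(1-q),&|\operatorname{Im}\zeta|<h,\\ F(z),&h<|\operatorname{Im}\zeta|\le\pi .\end{cases}$$

This function is meromorphic off the two rays $\operatorname{Im}\zeta=\pm h$, and $T(\bar z)=\overline{T(z)}$. By the choice of $\Pi$, its poles lie in $\operatorname{Re}z<0$. Their number is at most $n+n_0$, with $n_0$ fixed. Its jumps across the two rays have modulus $|jq|(u+ih)$.

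Let $\mathcal C$ be the Cauchy integral over the rays which has the same jumps as $T$. It converges by (A1) and (A3). At a fixed positive angular distance from the rays,

$$|\mathcal C(z)|\le K\int_{\mathbf R}|jq|(u'+ih)\,\frac{e^{u'}}{|z|+e^{u'}}\,du' . \tag{4.7}$$

Then $r=T-\mathcal C$ is real and meromorphic on $\mathbf C\setminus\{0\}$. By Cauchy's theorem, $r$ is unchanged when $h$ is slightly decreased, so (4.7) can be used in every direction. With (A2), this gives $zr(z)\to0$ at zero and $r(z)\to0$ at infinity. Therefore $r\in\mathcal R_{n+n_0}$.

The line $\operatorname{Im}\zeta=\frac\pi2$ corresponds to half of the imaginary $z$-axis, and there $F-r=ijq+\mathcal C$. From (4.1), (4.5) and (4.6) we obtain

$$m(u)\,|jq|(u+iy)\le K\exp\Big(\lambda(u)-\frac{2y}\pi\tau(u)\Big),\qquad\tfrac\pi2\le y\le h. \tag{4.8}$$

The constant $K$ can be replaced by $1+o(1)$ at those points of $I$ which are farther than $\log n$ from the three corners of $\tau$.

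For $y=\frac\pi2$, the exponential in (4.8) equals $\varepsilon$ on $I$ and decays exponentially outside $I$. Thus

$$\int m(u)^2|jq|^2\big(u+\tfrac{i\pi}2\big)\,du\le(1+o(1))\,\varepsilon^2|I| .$$

For $y=h$, the exponential is at most $\varepsilon\exp(-c\operatorname{dist}(u,\partial I))$. By (4.7) and (4.4), $\|\mathcal C\|_S\le K\varepsilon$. Hence $\|F-r\|_S^2\le(1+o(1))\varepsilon^2|I|/\pi$. Replacing $n$ by $n-n_0$ changes the right side of (4.3) by a factor tending to one, so the upper bound is proved.

*Lower bound.* Let $r\in\mathcal R_n$, and put $E=F-r$ and $\rho=\|E\|_S^2$. We may suppose that $\rho\le\varepsilon^2|I|$. All estimates below are uniform in such $r$. Put

$$E_\pm(\zeta)=f_\pm(\zeta)-r(-e^\zeta),\qquad\text{so that}\qquad E_+=E_-+ij .$$

The function $E_+$ is the approximation error on the line $\operatorname{Im}\zeta=\frac\pi2$. Below the line $\operatorname{Im}\zeta=-\frac\pi2$ it is close to $ij$, which is much larger. We measure how many poles this transition requires.

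The function $j$ has finitely many zeros and poles in the strip. Decreasing $h$ if necessary, fix $y\in(\frac\pi2,h)$ so that none of them lies on the lines $\operatorname{Im}\zeta=-y$ and $\operatorname{Im}\zeta=-h$. On these lines, $E_-$ takes the values of $E$ on two rays interior to the right half-plane. By (A2), Cauchy's formula represents $E$ there by its values on the imaginary axis. So (4.4) and the Cauchy–Schwarz inequality give

$$m|E_-|\le K\sqrt\rho\le K\varepsilon n^{1/4}.$$

Put $\lambda_n=\max(\lambda,\log(n\varepsilon))$ and $I'=\{\tau\ge\log n\}$. By (4.1), there is a fixed bounded function $\vartheta\geq 0$, tending to zero at $\pm\infty$, such that

$$\begin{aligned}\log\big(m(u)|E_+(u-iy)|\big)&\ge\lambda(u)-\vartheta(u)-Kn^{-3/4},&&u\in I',\\ \log\big(m(u)|E_+(u-ih)|\big)&\le\lambda_n(u)+\vartheta(u)+Kn^{-3/4},&&u\in\mathbf R .\end{aligned} \tag{4.9}$$

In the strip $-h<\operatorname{Im}\zeta<\frac\pi2$, the function $E_+$ has finitely many poles, and $\log|E_+|$ is bounded above by a multiple of $|u|$ for large $|u|$. The Poisson–Jensen inequality therefore gives

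$$\log|E_+(u-iy)|\le p\,\big(P_1*\log|E_+(\cdot+\tfrac{i\pi}2)|\big)(u)+(1-p)\big(P_2*\log|E_+(\cdot-ih)|\big)(u)+\sum_{\zeta'}\mathcal G(u-iy,\zeta'). \tag{4.10}$$

Here $p=(h-y)/(h+\frac\pi2)$ is the harmonic measure of the upper side. The normalized Poisson kernels $P_1$ and $P_2$ are even probability densities with exponential tails. Finally, $\mathcal G$ is the Green function of the strip and $\zeta'$ runs over the poles of $E_+$.

Integration in $u$ reduces $\mathcal G$ to $2\pi$ times the Green function of an interval. Thus

$$\int_{\mathbf R}\mathcal G(u-iy,\zeta')\,du=2\pi p\,\big(\tfrac\pi2-\operatorname{Im}\zeta'\big)\qquad\text{if }\operatorname{Im}\zeta'>-y .$$

There are at most $n$ poles of $r(-e^\zeta)$ in the strip. They lie in $|\operatorname{Im}\zeta|<\frac\pi2$ and are symmetric about the real axis, so their total contribution is at most $p\pi^2n$. The poles of $f_+$ contribute $O(1)$.

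Now add $\log m(u)$ to both sides of (4.10) and integrate over $I'$. By (A1), $\log m$ is the sum of a piecewise linear function and a bounded function vanishing at $\pm\infty$. By (4.5), it can be moved inside the convolutions at a total cost $o(|I|)$. Also, by (4.5), $\int_{I'}P_2*\lambda_n=\int_{I'}\lambda+O(1)$. Using (4.9) and dividing by $p$, we arrive at

$$\int_{I'}\lambda\le\int_{\mathbf R}(P_1*\mathbf 1_{I'})(u)\,\log\big(m(u)|E(ie^u)|\big)\,du+\pi^2n+o(|I|).$$

The function $P_1*\mathbf 1_{I'}$ is at most $1$ and has integral $|I'|$. By Jensen's inequality, the integral on the right is at most $\frac12|I'|\log(\pi\rho/|I'|)$. On the left,

$$\int_{I'}\lambda=|I'|\log\varepsilon+\int_{I'}\tau=|I'|\log\varepsilon+\pi^2n-O(\log^2n).$$

The terms $\pi^2n$ cancel. Since $|I'|\sim|I|$, and $|I|$ is of order $\sqrt n$, we conclude that $\rho\ge(1-o(1))\,\varepsilon^2|I|/\pi$. □

PARTICULAR CASE 4.1 Take $F=F_H$ from (2.2), with $H\ne\frac12$, and $S(\omega)=\kappa_H\omega^{1-2H}$. Then $F$ has no poles in the sector and $j(\zeta)=2\pi v(e^\zeta)$. The assumptions hold with

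$$a=b=\tfrac12,\qquad\sigma=4,\qquad D^2=4\kappa_H\cos^2(\pi H)\,\delta^{-2H}.$$

So (4.3) is the equivalent used in the proof of Theorem 3.1.

Here $\Pi=1$ and $\tau(u)=(L-\frac12|u-\log\delta|)_+$. The approximant constructed above has exactly $n$ poles. They are the points $-e^u$ with $\varphi(u)\in\frac\pi2+\pi\mathbf Z$, and the residues are $e^uj(u)/(2\varphi'(u))$. After translating $u$ by $\log\delta$, these are the numbers $-x_k$ and $w_k$ of the filter (3.1).

PARTICULAR CASE 4.2 Let $\theta<0$ and $H\neq\frac12$. The stationary fractional Ornstein–Uhlenbeck process is a causal moving average of a Brownian motion, with transfer function $F(z)=\sqrt{\kappa_H}\,z^{1/2-H}/(z-\theta)$. Approximate it by the stationary output of a stable $N$-dimensional linear system with constant coefficients, driven by the same Brownian motion. Theorem 4.1 applies with $S=1$, $a=1-H$ and $b=H$. The infimum of the mean square error is therefore equivalent to

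$$\frac{4\kappa_H\cos^2\pi H}{|\theta|^{2H}}\sqrt{\frac{2N}{H(1-H)}}\;\exp\Big(-2\pi\sqrt{2H(1-H)N}\Big).$$

## 5 Concluding comments

For equal Hurst parameters, a finite-dimensional linear filter can be asymptotically optimal only in the Brownian case. In every other case, (1.4) gives the asymptotic loss for constant coefficients. The proof of Theorem 4.1 also shows how to use the states: a nearly optimal filter spreads its error evenly over the logarithmic frequency scale, on a range of length proportional to $\sqrt N$.

Several questions remain open. Theorem 3.2 does not decide whether time-dependent coefficients really gain a power of $N$. For distinct Hurst parameters, we have not treated $\theta\ge0$ or the three relations excluded in Theorem 3.3. Finally, all our lower bounds concern linear recursions, and they say nothing about nonlinear filters of fixed dimension.
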